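# The Price of Learning in Coverage Control with Heterogeneous Sensing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that cover an unknown field can measure it only where they stand, so learning competes with coverage. We determine the cost of this conflict, up to constant factors, for $N$ robots in any planar convex environment, a field of Hölder smoothness $s\le2$, and a low-fidelity map of given accuracy. The minimax regret against the globally optimal configuration passes through four regimes. They show when the map helps and when it becomes necessary to explore. We also find the additional regret needed to estimate the field to a prescribed accuracy. Both rates are attained by Collective Multi-fidelity Learning and Coverage (CMLC), in which the whole team explores through one slowly varying random deformation. Robots that explore independently must pay a factor $N^{s/2}$ more for the same estimate.

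## I. Introduction

Consider ground robots that monitor a pollutant with the help of a satellite map. The map is available everywhere but is biased. The robots' sensors are unbiased, but they report only from the robots' positions. A robot that leaves its post to check the map degrades the coverage that the team is meant to provide. An operator needs to know how much coverage must be given up, how much the map saves, and how the answers change as the team grows.

In coverage control [1], agents minimize the squared distance from each point to the nearest agent, integrated against a sensory function $\phi$. Early work on unknown $\phi$ established asymptotic convergence [2], [3]. McDonald, Wei and Srivastava [4] introduced data of several fidelities. They proved that their algorithms SMLC and DMLC are consistent, and observed in simulation that multi-fidelity modeling lowers regret.

Several finite-time upper bounds are known. Benevento et al. [5] bound the regret against the global optimum, given a global optimizer. Wei et al. [6] obtain $O(T^{2/3}\log^3T)$ regret against centroidal partitions of a graph, and extend the approach to multiple tasks in [7]. For a different objective, in which agents can sample the region that they are rewarded for covering, $\tilde O(\sqrt T)$ bounds are available [8], [9]. To our knowledge, this literature contains no matching lower bound for Voronoi coverage. It also leaves open the optimal dependence on team size and on low-fidelity information.

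We settle these questions in a worst-case model. Let $\zeta$ be the error of the map and $\sigma$ the sensor noise. Theorem 9 shows that the minimax regret over $T$ rounds has order $T\varepsilon(T)/N$, with $\varepsilon(T)$ as follows.

| Horizon | $\varepsilon(T)$ | An optimal behavior |
|---|---|---|
| $T\le T_1=\sigma^2/(\zeta^2N)$ | $\zeta$ | Trust the map |
| $T_1<T\le T_2=\sigma^2N^s/\zeta^2$ | $\zeta^{\frac1{s+1}}\big(\frac{\sigma^2}{NT}\big)^{\frac s{2s+2}}$ | Correct it without exploring |
| $T_2<T\le T_3=\sigma^2N^s/\zeta^3$ | $\zeta N^{-s/2}$ | Accept the remaining bias |
| $T>T_3$ | $(\sigma^2/T)^{1/3}N^{-s/6}$ | Explore collectively |

Thus a good map postpones exploration by a factor $\zeta^{-3}$, and beyond $T_3$ it no longer affects the rate. For $s=2$, no map, and $T\ge\sigma^2/N$, the regret has order $(\sigma T)^{2/3}N^{-4/3}$. Theorem 10 gives the optimal trade-off between regret and estimation error, and separates collective from independent exploration.

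The upper bounds rest on the fact that all agents can be displaced by a full cell width at a relative cost of only $O(N^{-s/2})$, even though the boundary prevents translation. The proof adapts the opposite deformations used in Mermin–Wagner arguments [10], [11]. Common random shifts also appear in dithered quantization [12].

The lower bounds use a hypercube of competing configurations, as in [13], and a dual certificate from facility location [14]. Their main new ingredient is a smooth, strictly positive field with exponentially many exactly optimal configurations. The exponent $2/3$ reflects the cost of information familiar from partial monitoring [15]. The earlier regimes resemble rates in nonparametric transfer learning [16], [17].

Section II formulates the problem. Section III presents and analyzes CMLC. Section IV proves the lower bounds, and Section V concludes.

## II. Preliminaries & Problem Formulation

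### A. Coverage Problem and Regular Configurations

Let $D\subset\mathbb R^2$ be compact and convex, with nonempty interior. For $\eta\in D^N$, let $d_\eta(x)=\min_i|x-\eta_i|$, and let $V_i(\eta)\subset D$ be the Voronoi cell of agent $i$. The *loss* and the *gap* are

$$L_\phi(\eta)=\int_D d_\eta^2\,\phi,\qquad G_\phi(\eta)=L_\phi(\eta)-\min_{\eta'\in D^N}L_\phi(\eta').$$

Fix $s\in(0,2]$ and $\kappa>1$. A field has *contrast* at most $\kappa$ if $0<\max\phi\le\kappa\min\phi$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $D,s,\kappa$. We assume that $N$ exceeds such a constant, and write $h=N^{-1/2}$.

Let $w(x)=\operatorname{dist}(x,\mathbb R^2\setminus D)$ and $D_r=\{w\ge r\}$. By convexity, $|D\setminus D_r|\le Cr$, and every point of $D$ is within $Cr$ of $D_r$ when $D_r\neq\emptyset$. Also, $D\cap B(x,r)$ contains a disc of radius $cr$ whenever $x\in D$ and $r\le\operatorname{diam}D$.

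Part (ii) below is a classical type of statement in quantization [18].

**Proposition 1 (Regularity).** There are constants $K\ge1$ and $\rho\in(0,\frac12]$ such that, for every $\phi$ of contrast at most $\kappa$:

(i) If $k$ agents each lie within $\rho h$ of one of the remaining $N-k$ agents, then $G_\phi(\eta)\ge ckh^4\min\phi$.

(ii) Every minimizer of $L_\phi$ belongs to
$$\mathcal S=\{\eta:\ \max_Dd_\eta\le Kh,\ \ |\eta_i-\eta_j|\ge\rho h\text{ for }i\ne j\}.$$

*Proof.* Scale so that $1\le\phi\le\kappa$. Comparing areas shows that $R=\max_Dd_\eta\ge ch$ for every $\eta$. Adding an agent at a point where $R$ is attained lowers the loss by at least $cR^4$, even if another agent is removed first.

Removing an agent within $\rho h$ of another raises the loss by at most $\kappa\pi R^2(2\rho hR+\rho^2h^2)\le C\rho R^4$. For small $\rho$, relocating that agent therefore gains at least $ch^4$. Relocating the $k$ agents in turn proves (i), and hence the separation in (ii).

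For a minimizer, let $g_i$ be the distance from agent $i$ to its nearest neighbor. The discs $B(\eta_i,g_i/2)$ are disjoint, so $\sum g_i^2\le C$. Comparison with a grid gives $L_\phi(\eta)\le Ch^2$. By Markov's inequality, some $i$ has $g_i^2\le Ch^2$, $|V_i|\le Ch^2$ and $\int_{V_i}d_\eta^2\le Ch^4$. Removing this agent costs at most $Ch^4$. Optimality then gives $cR^4\le Ch^4$. ∎

We call the members of $\mathcal S$ *regular* and set $M=3K$.

### B. Modeling Heterogeneous Sensing Data

Let $[\cdot]_s$ be the Hölder seminorm on $D$. Put $\|f\|_{C^s}=\sup|f|+[f]_s$ for $s\le1$, and $\|f\|_{C^s}=\sup|f|+\sup|\nabla f|+[\nabla f]_{s-1}$ for $s>1$.

As in [4], [19], the true field is a low-fidelity field plus a discrepancy, $\phi=\phi_\ell+\delta$. Any known scale factor is absorbed into $\phi_\ell$. An *instance* is a pair $(\phi,\phi_\ell)$ such that

$$\|\phi\|_{C^s}\le1,\qquad \phi\text{ has contrast at most }\kappa,\qquad\|\delta\|_{C^s}\le\zeta .$$

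The team is given the map $\phi_\ell$. A measurement at $x$ returns $\phi(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We assume $0<\zeta\le\min\{1,\sigma\}$. Having no map corresponds to $\phi_\ell=0$ and $\zeta=1$.

### C. Online Estimation and Coverage

In rounds $t=0,1,\dots,T$, a possibly randomized policy chooses $\eta^t\in D^N$, and each agent may take one measurement at its position. As in [4], data are shared and an agent can reach any point between rounds. The policy knows the parameters of the model. Its regret is

$$R_T=\mathbb E\sum_{t=1}^TG_\phi(\eta^t).$$

The initial deployment is not charged. The regret of [4] counts only the gain from moving to the current centroids, so it is at most $R_T$ in expectation.

Let $R^*(T)$ be the infimum over policies of the worst-case $R_T$. A policy is *$\alpha$-accurate* if it also returns $\hat\phi$ with $\mathbb E\|\hat\phi-\phi\|_{L^1}\le\alpha$ on every instance. Let $R^*(T,\alpha)$ be the same infimum over $\alpha$-accurate policies. Define

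$$r(n)=\min\Big\{1,\ \max\Big\{h,\ \Big(\frac{\sigma^2h^2}{\zeta^2n}\Big)^{\frac1{2s+2}}\Big\}\Big\},\qquad n_\alpha=\frac{\sigma^2\zeta^{2/s}}{N\alpha^{2+2/s}}=T_2\Big(\frac{\zeta h^s}{\alpha}\Big)^{2+2/s}.$$

In this notation, $\varepsilon(T)=\zeta r(T)^s$ for $T\le T_3$, and $\varepsilon(T)=(\sigma^2h^s/T)^{1/3}$ for $T>T_3$.

## III. Algorithm Design and Analysis

CMLC learns features wider than a Voronoi cell from agents at rest. It learns finer features by deforming the entire configuration.

### A. Learning at Rest

Fix $r_0\in(0,1]$ with $D_{2r_0}\ne\emptyset$. For $r\le r_0$ and $x\in D$, let $W_r(x)$ be the disc of radius $r$ centered at the point of $D_{2r}$ nearest to $x$. On this disc, $w\ge\max\{r,w(x)/2\}$.

Let $\mathcal A_rf(x)$ be the mean of $f$ over $W_r(x)$. It differs from $f(x)$ by at most $C\|f\|_{C^s}r^s$ on $D_{2r}$, by symmetry. On the remaining area, which is at most $Cr$, the difference is at most $C\|f\|_{C^s}r^{\min(s,1)}$. Hence

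$$\|\mathcal A_rf-f\|_{L^1}\le C\|f\|_{C^s}r^s.\tag{1}$$

Let $\eta$ be regular. Each $y\in D_{Mh}$ lies in the convex hull of the agents within $Mh$ of it. Indeed, for any unit vector $e$, an agent within $Kh$ of $y+2Khe$ satisfies $e\cdot(\eta_i-y)>0$. Choose measurable weights $\omega_i(y)\ge0$ on these agents with $\sum\omega_i(y)=1$ and $\sum\omega_i(y)\eta_i=y$.

After $n$ rounds at $\eta$, let $\bar y_i$ be the mean reading of agent $i$. With $r=Mr(n)$, define

$$\hat\delta(x)=\sum_i\mathcal A_r\omega_i(x)\,\big(\bar y_i-\phi_\ell(\eta_i)\big).\tag{2}$$

If $r>r_0$, set $\hat\delta=0$ instead.

### B. Collective Multi-fidelity Learning and Coverage (CMLC)

A *survey round* about a regular $\eta$ uses two independent random variables shared by the team. The vector $z$ is uniform on $B(0,Mh)$. The width $\lambda\in(0,1]$ satisfies $\mathbb P(\lambda\le u)=u^{3/2}$. Set

$$\chi(x)=\begin{cases}\min\{1,w(x)/\lambda\},&\lambda>2Mh,\\ 1,&\lambda\le2Mh.\end{cases}$$

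Agent $i$ moves to the projection $\tilde\eta_i$ of $\eta_i+\chi(\eta_i)z$ onto $D$. The interior of the team shifts rigidly, and a boundary layer of random width absorbs the strain. The exponent $3/2$ exceeds $1$, which keeps the strain cheap. It is less than $2$, which leaves enough samples near the boundary.

Let $p_i=\mathbb P(\chi(\eta_i)=1)=\min\{1,\max\{w(\eta_i),2Mh\}\}^{3/2}$. Then $p_i\ge c(w+h)^{3/2}$ on $V_i=V_i(\eta)$. Given $m$ independent survey rounds with readings $y_{it}$, put $x_{it}=\eta_i+z_t$ and

$$\nu(f)=\frac1m\sum_{t,i}\frac{\pi M^2h^2}{p_i}\,\mathbf 1\{\chi_t(\eta_i)=1,\ x_{it}\in V_i\}\,f(x_{it})\big(y_{it}-\phi_\ell(x_{it})\big).$$

Since $V_i\subset B(\eta_i,Mh)$, we have $\mathbb E\,\nu(f)=\int_Df\delta$.

**Algorithm 1: CMLC.** The input is an integer $m$, either $0$ or at least $T_2$.

1. Spend round $0$ at any regular configuration.
2. At each time $1,2,4,\dots$, compute (2) from the rounds since the previous update. Move to a minimizer of $L_{\phi_\ell+\hat\delta}$ over $\mathcal S$. If $m=0$, continue in this way. Otherwise stop after round $\lceil T_2\rceil$.
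3. Perform $m$ survey rounds about the current configuration.
4. Move to a minimizer of $L_{\phi_\ell}(\eta)+\nu(d_\eta^2)$ over $\mathcal S$, and stay there.

Like [5], the algorithm assumes a global optimizer. Our results concern the cost of information and make no claim about running time.

### C. Analysis of CMLC

We first bound the loss incurred by a survey. The configuration need not be optimal or crystalline.

**Proposition 2 (Cost of a Survey).** If $\eta\in\mathcal S$, $\phi\ge0$ and $\|\phi\|_{C^s}\le1$, then
$$\mathbb E\,L_\phi(\tilde\eta)\le L_\phi(\eta)+Ch^{2+s}.$$

*Proof.* Since $z$ is symmetric, we may fix $\lambda$ and average over $\pm z$.

Suppose that $\lambda>2Mh$, and put $\vartheta=Mh/\lambda<\frac12$. Each map $\Psi_\pm(x)=x\pm\chi(x)z$ is the identity plus a $\vartheta$-Lipschitz map, and it fixes the complement of $D$. It is therefore a bi-Lipschitz bijection of $D$. Its Jacobian is $1\pm j$, where $j=z\cdot\nabla\chi$.

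For $x\in V_i$, let $u=x-\eta_i$, $v=(\chi(x)-\chi(\eta_i))z$ and $\phi_\pm=\phi(\Psi_\pm x)$. Assigning $\Psi_\pm(V_i)$ to agent $i$ gives

$$L_\phi(\Psi_\pm\eta)\le\int_D|u\pm v|^2(1\pm j)\,\phi_\pm .$$

The average of the two integrands is

$$\big(|u|^2+|v|^2+2j\,u\cdot v\big)\frac{\phi_++\phi_-}2+\big(2u\cdot v+j(|u|^2+|v|^2)\big)\frac{\phi_+-\phi_-}2.\tag{3}$$

Here $|u|\le Kh$, $|v|\le\vartheta|u|$ and $|j|\le\vartheta$. Moreover, $|\phi_++\phi_--2\phi|\le Ch^s$ and $|\phi_+-\phi_-|\le Ch^{\min(s,1)}$. Since $\vartheta h^{\min(s,1)}\le\vartheta^2+h^s$, expression (3) is at most $|u|^2\phi+Ch^2(h^s+\vartheta^2)$.

Both $v$ and $j$ vanish where $w>\lambda+Kh$. So the $\vartheta^2$ term occurs only on an area of at most $C\lambda$. The average increase in loss is therefore at most $C(h^{2+s}+h^4/\lambda)$.

Suppose instead that $\lambda\le2Mh$. Projecting agents onto $D$ does not increase the loss, so the loss is at most $\int_{D\mp z}d_\eta(y)^2\phi(y\pm z)\,dy$. The part over $D_{Mh}$ averages to at most $L_\phi(\eta)+Ch^{2+s}$. The rest has area at most $Ch$ and contributes at most $Ch^3$.

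Finally, $\mathbb E[1/\lambda]=3$ and $\mathbb P(\lambda\le2Mh)\le Ch^{3/2}$. The expected increase is at most $C(h^{2+s}+h^4+h^{9/2})\le Ch^{2+s}$. ∎

**Proposition 3 (Accuracy at Rest).** Estimator (2) satisfies $\mathbb E\|\hat\delta-\delta\|_{L^1}\le C\zeta r(n)^s$.

*Proof.* This is immediate if $r>r_0$. Otherwise, the weights reproduce affine functions, so $|\sum_i\omega_i(y)\delta(\eta_i)-\delta(y)|\le C\zeta h^s$. By (1), the bias is at most $C\zeta r^s$ in $L^1$.

The numbers $\mathcal A_r\omega_i(x)$ sum to one and are at most $(Mh/r)^2$. Hence the standard deviation of $\hat\delta(x)$ is at most $\sigma h/(r(n)\sqrt n)$. Because $r(n)<1$, this is at most $\zeta r(n)^s$. ∎

**Proposition 4 (Accuracy of a Survey).** Let $\Delta(f)=\nu(f)-\int_Df\delta$. Then:

(i) $\mathbb E\sup_{\eta'\in\mathcal S}|\Delta(d_{\eta'}^2)|\le C\sigma h^2/\sqrt m$.

(ii) For $r\le h$, the function $\tilde\delta(x)=\nu(\mathbf 1_{W_r(x)})/(\pi r^2)$ satisfies $\mathbb E\|\tilde\delta-\delta\|_{L^1}\le C\big(\zeta r^s+\sigma h/(r\sqrt m)\big)$.

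*Proof.* If the support of $f$ has diameter at most $3h$, it meets a bounded number of cells. Apply Cauchy–Schwarz within each round, independence between rounds, and $|\delta|\le\sigma$. This gives

$$\mathbb E|\Delta(f)|^2\le\frac{C\sigma^2h^2}m\int_D\frac{|f|^2}{(w+h)^{3/2}}.\tag{4}$$

Thus $\tilde\delta(x)$ has mean $\mathcal A_r\delta(x)$ and standard deviation at most $C\sigma h\,w(x)^{-3/4}/(r\sqrt m)$. Since $\int_Dw^{-3/4}<\infty$, part (ii) follows from (1).

For (i), take a smooth partition of unity $\psi_k(x)=\psi(x/h-k)$, $k\in\mathbb Z^2$, with $\psi$ supported in $(-1,1)^2$. Consider the squares $Q_k=h(k+[-1,1]^2)$ that meet $D$.

For $\eta'\in\mathcal S$, the function $F(u)=h^{-2}d_{\eta'}^2(h(k+u))$ is uniformly bounded and Lipschitz on $[-2,2]^2$. Also, $F(u)-|u|^2$ is concave. So the gradient of $g=\psi F$ is bounded and has bounded variation, uniformly in $\eta'$ and $k$. It follows that

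$$\|\nabla g(\cdot+y)-\nabla g\|_{L^2}^2\le C|y|.$$

Extend $g$ periodically from $[-1,1]^2$. Averaging Parseval's identity over $|y|\le2^{-j}$ gives $\sum_{|n|\ge2^j}|n|^2|\hat g(n)|^2\le C2^{-j}$. Summing over dyadic shells yields

$$\sum_{n\in\mathbb Z^2}(1+|n|)^{5/2}|\hat g(n)|^2\le C.$$

In particular, the Fourier series converges absolutely. Let $e_{k,n}$ be the corresponding exponentials on $Q_k$, extended by zero. By Cauchy–Schwarz,

$$\sup_{\eta'\in\mathcal S}|\Delta(\psi_kd_{\eta'}^2)|\le Ch^2\Big(\sum_n(1+|n|)^{-5/2}|\Delta(e_{k,n})|^2\Big)^{1/2}.$$

By (4), the expectation of the right side is at most $C\sigma h^4m^{-1/2}(w_k+h)^{-3/4}$, where $w_k=\min_{Q_k\cap D}w$. Finally, $h^2\sum_k(w_k+h)^{-3/4}\le C\int_Dw^{-3/4}\le C$. Summing over $k$ proves (i). ∎

**Theorem 5 (Regret of CMLC).** For a suitable $m$, CMLC has $R_T\le Ch^2T\varepsilon(T)$ on every instance. If $\alpha\le\zeta h^s$ and $T\ge Cn_\alpha$, another choice of $m$ makes it $\alpha$-accurate with
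$$R_T\le C\big(h^2T\varepsilon(T)+h^{2+s}n_\alpha\big).$$

*Proof.* By Proposition 1, each configuration chosen in step 2 has gap at most $2K^2h^2\|\hat\delta-\delta\|_{L^1}$. For $u\le n$ we have $r(u)^s\le(n/u)^{1/3}r(n)^s$. Proposition 3 and a geometric sum bound the regret of the first $n$ rounds by $Ch^2n\zeta r(n)^s$. For $T\le T_3$, the choice $m=0$ proves the first claim.

Now let $m\ge T_2$, and note that $T_2\ge1$ and $r(T_2)=h$. Step 2 costs at most $Cmh^{2+s}$ and ends with expected gap at most $Ch^{2+s}$. By Proposition 2, step 3 also costs at most $Cmh^{2+s}$. The gap in step 4 is at most twice the supremum in Proposition 4(i). Therefore

$$R_T\le Ch^2\big(mh^s+\sigma T/\sqrt m\big).\tag{5}$$

Let $m_0=(\sigma T/h^s)^{2/3}$, which exceeds $T_2$ exactly when $T>T_3$. In that case, $m=\lceil m_0\rceil$ proves the first claim.

For the second claim, take $m=\lceil\max\{m_0,C'n_\alpha\}\rceil$. Apply Proposition 4(ii) to the first $\lceil C'n_\alpha\rceil$ survey rounds, with $r=c(\alpha/\zeta)^{1/s}$. For large $C'$, the estimate $\phi_\ell+\tilde\delta$ is $\alpha$-accurate. These rounds fit within the horizon because $n_\alpha\ge T_2$. The regret bound follows from (5), using $m_0\le n_\alpha$ when $T\le T_3$. ∎

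Suppose that $\phi_\ell$ is known only to uniform error $\epsilon_\ell\le\zeta$, for example from finitely many samples. The bias in Proposition 3 then grows by at most $C\epsilon_\ell$, and the first regret bound grows by at most $Ch^2T\epsilon_\ell$. The rate is unchanged when $\epsilon_\ell\le\varepsilon(T)$.

## IV. Lower Bounds

Each lower bound draws $\theta$ uniformly from a finite family of fields $\phi_\theta$ that share one map. Fix a reference field $\phi_*$. Under $\mathbb E_*$, the history is generated by $\phi_*$, independently of $\theta$. The chain rule for relative entropy [15] and its variational formula [20] give, for every bounded function $X$ of $\theta$ and the history,

$$\mathbb EX\le I+\log\mathbb E_*e^X,\qquad I=\frac1{2\sigma^2}\,\mathbb E\sum_{\text{measurements at }x}(\phi_\theta(x)-\phi_*(x))^2.\tag{6}$$

Suppose that $\theta$ consists of $J$ bits, and that $X$ counts the bits guessed correctly from the history. Then $\log\mathbb E_*e^X=J\log\frac{1+e}2<0.63J$. Hence

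$$I\le J/10\quad\Longrightarrow\quad\text{at least }J/4\text{ bits are wrong in expectation.}\tag{7}$$

### A. A Positive Field with Many Optimal Configurations

In this subsection, lengths are rescaled so that agents are a distance of order one apart. A *net* is a $c$-separated set that comes within $C$ of every point of the rescaled domain. For a net $\eta^\circ$, define the *force* of a field $f$ on agent $i$, and the displacement of that agent in another configuration $\eta$, by

$$F_i(f)=\int_{V_i(\eta^\circ)}(x-\eta_i^\circ)f,\qquad t_i=\min\{1,|\eta_i-\eta_i^\circ|\}.$$

**Proposition 6 (Stability).** If $0\le f\le C$, then
$$L_f(\eta)-L_f(\eta^\circ)\ge-C\sum_i\big(|F_i(f)|\,t_i+t_i^2\big).$$

*Proof.* Return each agent displaced by more than $1$ to its position in $\eta^\circ$, and call the result $\eta'$. Since $d_{\eta'}\le C$, any additional agent lowers the loss by at most $C$. Thus $L_f(\eta)$ is at least $L_f(\eta')$ minus $C$ times the number of returned agents. We may therefore assume that every displacement is at most $1$.

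With the old cells, the loss of $\eta$ is at least $L_f(\eta^\circ)-2\sum|F_i(f)|t_i$. A point $x\in V_i(\eta^\circ)$ can be reassigned only to one of boundedly many nearby agents $k$. Its squared distance then drops by at most

$$\Big(C(t_i+t_k)-\big(|x-\eta^\circ_k|^2-|x-\eta^\circ_i|^2\big)\Big)_+.$$

The inner difference is nonnegative on $V_i(\eta^\circ)$. It is affine in $x$, with gradient of length at least $c$. So the drop is confined to a strip of width $C(t_i+t_k)$, and it integrates to at most $C(t_i+t_k)^2$. Sum over $i$ and $k$. ∎

Now take a net at distance at least $c$ from the boundary, made up of $N-8J$ *singles* and $J\ge0$ *centers*. Around each center $o$, place a *ring* of sixteen vertices

$$v_k=o+a\big(\cos\tfrac{\pi k}8,\ \sin\tfrac{\pi k}8\big),\qquad k\in\mathbb Z_{16},$$

where $a$ is a small constant. Let $2l$ be the side length of the ring and $\bar v_k=(v_k+v_{k+1})/2$.

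The *atoms* are the singles and the ring vertices. The *sites* are the singles and the midpoints $\bar v_k$. A single *serves* itself, and a midpoint serves its two vertices. For $\theta\in\{0,1\}^J$, the configuration $\eta^\theta$ occupies all singles and, in ring $j$, the eight midpoints with $k\equiv\theta_j\pmod2$.

Let $\beta$ be a smooth radial probability density supported in a disc of radius $b\ll l$, with second moment $b_2$. Put $\mu=\sum_{\text{atoms }v}\beta(\cdot-v)$. In each $\eta^\theta$, every bump lies in the cell of the agent that serves it. Hence $\mu$ exerts no force on any agent.

**Proposition 7 (Pinning).** The loss $L_\mu(\eta^\theta)$ does not depend on $\theta$. For every $\eta$, there are $\theta'=\theta'(\eta)$ and a labeling of the agents such that, with displacements measured from $\eta^{\theta'}$,

$$L_\mu(\eta)-L_\mu(\eta^{\theta'})\ge c\sum_it_i^2.\tag{8}$$

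*Proof.* Let $U=b_2+3l^2$ on the ring bumps and $U=b_2+4l^2$ on the single bumps. Define

$$\Gamma(p)=4l^2-\int(U-|x-p|^2)_+\,\mu,\qquad Y=d_\eta^2-U+\sum_i(U-|x-\eta_i|^2)_+ .$$

The term of the nearest agent shows that $Y\ge0$. By cancellation,

$$E(\eta):=L_\mu(\eta)-\int U\mu+4l^2N=\sum_i\Gamma(\eta_i)+\int Y\mu .$$

Direct integration gives $\Gamma(p)=|p-v|^2$ within $l/4$ of a single $v$, and $\Gamma(p)=2|p-\bar v_k|^2$ within $l/4$ of a midpoint.

Elsewhere $\Gamma\ge l^2/32$. To see this, first let $b=0$. Nonadjacent vertices are more than $3.9l>2\sqrt3\,l$ apart. So the integral in $\Gamma$ involves no atom, one atom, or two adjacent vertices, and each case gives $\Gamma\ge l^2/16$. The bound for small $b$ follows by uniform continuity.

At $\eta^\theta$, each $\Gamma(\eta_i)$ vanishes, and $Y$ vanishes on the support of $\mu$. Thus $E(\eta^\theta)=0$.

For general $\eta$, call an agent *attached* to a site if it is within $l/4$ of it, and *stray* if there is no such site. There are at most $CE(\eta)$ strays. An attached agent is within $5l/4$ of the atoms that its site serves, and farther than $2.6l$ from all other atoms.

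Call an atom *good* if exactly one attached agent serves it. If two do, then $Y\ge c$ on its bump. If none does, then either a stray lies within $2.6l$ of it, or again $Y\ge c$ on its bump. So at most $CE(\eta)$ atoms are not good.

In a ring whose vertices are all good, the attached agents form one of the two perfect matchings of a 16-cycle. This defines $\theta'_j$. Choose the other bits arbitrarily. Label the agents at good singles and good rings by their sites. These agents satisfy $t_i^2\le\Gamma(\eta_i)$. At most $CE(\eta)$ agents remain, and each has $t_i\le1$ under any labeling. ∎

The field $\mu$ has infinite contrast. A generic positive background would couple the rings and destroy the ties between the $\eta^\theta$. We construct a background that preserves them exactly.

Take the unit of length to be $2|D|^{1/2}h$. Fix disjoint closed squares $Q,Q'$ in the interior of $D$, and rescale them with it. The centers are the points of $(\frac12,\frac12)+4\mathbb Z^2$ in $Q$, so $J\asymp N$. The singles are the points of $\mathbb Z^2$ at distance at least $1$ from the boundary, together with enough points of $k_0^{-1}\mathbb Z^2\cap Q'$ to make $N-8J$ in total. A large constant $k_0$ suffices.

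**Proposition 8 (Exact Degeneracy).** For this net, there is a field $\phi_0$ with $c\le\phi_0\le C$ and bounded first and second derivatives for which Proposition 7 holds with $\phi_0$ in place of $\mu$. All constants depend only on $D$.

*Proof.* It suffices to find $g$ with $1\le g\le C$ and bounded derivatives, such that all forces vanish in every $\eta^\theta$ and $L_g(\eta^\theta)$ is independent of $\theta$. Propositions 6 and 7 then give the claim for $\phi_0=\mu+\tau g$, with $\tau$ a small constant. We start from $g=1$ and correct it in three steps.

Place a center at the origin. Its nearest singles are the corners $(\pm\frac12,\pm\frac12)$. A point that is at least as close to a midpoint as to all four corners satisfies

$$|x_1|+|x_2|\le\tfrac12+2a|x|.\tag{9}$$

So the state of the ring affects cells and distances only in the disc $B$ of radius $0.6$. Only the corners and this ring's midpoints compete there. Call a function on $B$ *symmetric* if it is invariant under the eight symmetries of the square. The reflections among these exchange the two states of the ring, and the rotations preserve them.

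*Step 1: make the forces on the corners independent of the state.* Let $q=(\frac12,\frac12)$, and let $\Omega$ be the set of points that belong to the cell of $q$ in state 0 but not in state 1. Reflection in the diagonal through $q$ maps $\Omega$ to the corresponding set with the states reversed. For symmetric $g$, the two forces on $q$ therefore agree exactly when

$$\int_\Omega(x_2-x_1)\,g=0.\tag{10}$$

The set $\Omega$ has interior points on both sides of the diagonal. Consider the rays through $\bar v_1$ and $\bar v_3$, at angles $33.75^\circ$ and $78.75^\circ$. Along each ray, the nearest odd midpoint is strictly closer than every even one. Near the origin, $q$ is farther than all midpoints. At distance $\frac12$ it is closer than all of them, since (9) fails. By continuity, the distance to $q$ lies strictly between the odd and even distances at some point of the ray. That point is interior to $\Omega$.

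Take a smooth bump in $\Omega$ on the appropriate side of the diagonal. Its seven other symmetric images miss $\Omega$. Adding a suitable nonnegative multiple of all eight images to $g$ achieves (10). By symmetry, the same holds at every corner.

*Step 2: cancel the forces on the midpoints.* Let $F_k$ be the force on $\bar v_k$ in the state that contains it. Symmetry gives $F_{k+8}=-F_k$, so $\sum_k(-1)^kF_k=0$. This is exactly the solvability condition for the cyclic system

$$f_k+f_{k+1}=-F_k,\qquad f_k\in\mathbb R^2.$$

Averaging over the eight symmetries gives an equivariant solution. At each vertex, add the dipole

$$\frac2{b_2}\,\big(f_k\cdot(x-v_k)\big)\,\beta(x-v_k).$$

It has mass zero and first moment $f_k$, so it adds $f_k$ to the force on whichever agent serves $v_k$. The forces on all midpoints now vanish in both states. The function $g$ remains symmetric, and the forces on the corners are unchanged.

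*Step 3: cancel the forces on the singles.* After Steps 1 and 2 have been applied to every ring, these forces are bounded and independent of $\theta$. Cancel each one with a dipole at that single. These dipoles lie outside all the discs $B$.

Finally, add $C\mu$ to dominate the dipoles. This restores $g\ge1$ and creates no force. The resulting $g$ is symmetric on each disc $B$, so changing the state of a ring does not change $L_g$. ∎

### B. Minimax Regret

**Theorem 9 (Minimax Regret).** There is $\kappa_0=\kappa_0(D)$ such that, for $\kappa\ge\kappa_0$ and all $T\ge1$,

$$R^*(T)\asymp\frac{T\,\varepsilon(T)}N .$$

*Proof.* The upper bound is Theorem 5. We prove two lower bounds.

*Features within a cell.* We show that, for every $T$,

$$R^*(T)\ge ch^2T\min\{\zeta h^s,\ (\sigma^2h^s/T)^{1/3}\}.\tag{11}$$

Work in the units of Proposition 8. In ring $j$, let $\psi_{j,0}$ be a smooth bump with values in $[0,1]$, supported in a small disc about $o+2(\bar v_0-o)$. Let $\psi_{j,1}$ be its reflection in the horizontal line through $o$. The supports are at distance at least $c$ from all sites. For $k\in\{0,1\}$, the loss $L_{\psi_{j,k}}(\eta^\theta)$ depends only on $\theta_j$, and it is smaller by a constant when $\theta_j=k$.

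Set
$$f_\theta=\phi_0+\xi\sum_j\psi_{j,\theta_j},\qquad \xi=c_1\min\Big\{\zeta,\ \Big(\frac{\sigma^2}{Th^{2s}}\Big)^{1/3}\Big\},$$
where $c_1$ is small. Let $Z(\eta)$ count the agents in the supports of all the $\psi_{j,k}$. Let $H$ be the Hamming distance between $\theta$ and $\theta'(\eta)$. Compare $\eta$ with $\eta^{\theta'}$, and then $\eta^{\theta'}$ with $\eta^\theta$. Propositions 6 and 8 give

$$G_{f_\theta}(\eta)\ge c\sum t_i^2-C\xi\sum t_i+c\xi H\ge c\big(Z(\eta)+\xi H\big)-C\xi^2N .$$

The last step uses Young's inequality and $\sum t_i^2\ge cZ(\eta)$.

Return to the original units. Multiply $f_\theta$ and $\phi_0$ by $ch^s$ to obtain $\phi_\theta$ and $\phi_\ell=\phi_*$. These pairs are instances when $\kappa_0$ is large. With $\bar Z=\mathbb E\sum_{t\ge1}Z(\eta^t)$, the regret averaged over $\theta$ and the information in (6) satisfy

$$R_T\ge ch^{4+s}\Big(\bar Z+\xi\sum_{t\ge1}\mathbb EH_t-C\xi^2NT\Big),\qquad I\le\frac{Ch^{2s}\xi^2}{\sigma^2}(N+\bar Z).$$

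If $I\le J/10$, then (7) gives $\mathbb EH_t\ge J/4\ge cN$ for every $t$. Otherwise,

$$N+\bar Z\ge\frac{cN\sigma^2}{h^{2s}\xi^2}\ge cN\max\{c_1^{-2},\ c_1^{-3}T\xi\},$$

so $\bar Z\ge\xi NT$ for small $c_1$. In both cases $R_T\ge ch^{4+s}\xi NT$, which is (11).

*Features wider than a cell.* Inequality (11) proves the theorem if $T>T_3$ or if $r(T)\le C_1h$, for any fixed $C_1$. Suppose that $T\le T_3$ and $r=r(T)>C_1h$.

Divide a fixed square in $D$ into $J=\lceil1/r\rceil^2$ blocks. Divide each block into $q^2$ tiles of side $\ell\asymp1/(q\sqrt J)$, where $q$ is a large constant. Choose $C_1$ so that $N\ge Jq^2$. Let $\theta_j$ select a tile in block $j$. Let $\psi_{\theta_j}$ be a smooth bump with values in $[0,1]$, supported in that tile and equal to $1$ on the concentric square of side $\ell/2$. Put

$$\phi_\theta=A\Big(1+q^4\sum_j\psi_{\theta_j}\Big),\qquad A=c_q\zeta r^s,\qquad\phi_\ell=0,\qquad\phi_*=A.$$

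For small $c_q$ and $\kappa_0\ge1+q^4$, these are instances. Since $NT\zeta^2r^{2s}/\sigma^2\le r^{-2}\le J$, we can also ensure that $I\le J/4$.

Fix a round, and call a tile *crowded* if it contains more than $8N/(Jq^2)$ agents. At most an eighth of all tiles are crowded. If $X$ counts the selected tiles that are crowded, then $\log\mathbb E_*e^X\le(e-1)J/8\le J/4$. By (6), $\mathbb EX\le J/2$.

In a tile with $n$ agents, the integral of $d_\eta^2$ over the central square is at least $c\ell^4/(n+1)$. The expected loss is therefore at least

$$\frac J2\cdot Aq^4\cdot\frac{c\,\ell^4Jq^2}{N}\ge cAq^2h^2 .$$

For comparison, spread half of the agents evenly over $D$ and the other half over the selected tiles. The loss is at most $CAh^2+CAq^4(J\ell^2)^2h^2\le CAh^2$. In both bounds, $c$ and $C$ are independent of $q$. For large $q$, each round therefore has expected gap at least $Ah^2=c_qh^2\varepsilon(T)$. ∎

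### C. The Price of Estimation and the Need for Coordination

Call a policy *uncoordinated* if it acts as follows in every round $t\ge1$. It adaptively chooses a regular configuration and a set of learners. Each learner is displaced by its own independent uniform vector in $B(0,Mh)$ and projected onto $D$. Only learners take measurements. This idealizes the learning steps of [3], [4], with a random displacement in place of the maximum-variance rule.

**Theorem 10 (Price of Estimation).** Let $\kappa\ge\max\{\kappa_0,4\}$, $\alpha\le c\zeta N^{-s/2}$ and $T\ge Cn_\alpha$. Then

$$R^*(T,\alpha)\asymp\frac{T\varepsilon(T)}N+\frac{n_\alpha}{N^{1+s/2}} .$$

Every $\alpha$-accurate uncoordinated policy has worst-case regret at least $c\,n_\alpha/N$. Both lower bounds involving $n_\alpha$ hold on fields with $\frac14\le\phi\le1$.

*Proof.* By Theorems 5 and 9, only the two bounds involving $n_\alpha$ remain.

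Let $\eta^\circ$ be optimal for the constant field. It is regular, and each agent is at the centroid of its cell. Each cell contains a disc of radius $ch$. The centroid of a planar convex set is at distance at least a third of the corresponding width from any supporting line. Hence $V_i\supset B(\eta_i^\circ,2c_2h)$ for some constant $c_2$.

Let $\mu$ be the field of Proposition 7, in units of $h$, with singles $\eta^\circ$ and no rings. Set $\phi_\ell=\phi_*=\frac12+A\mu(\cdot/h)$, with $A=ch^s$ chosen so that $\|\phi_\ell\|_{C^s}\le\frac34$.

Put $\xi=C_2\alpha$ and $r=(C_3\xi/\zeta)^{1/s}$, for large constants $C_2,C_3$. The assumption on $\alpha$ makes $r/h$ and $\xi/A$ as small as needed. Pack $J\asymp r^{-2}$ disjoint discs of radius $r$ into the annuli $c_2h\le|x-\eta_i^\circ|\le2c_2h$. On disc $j$, place a scaled copy $\psi_j$ of a fixed nonzero smooth radial bump with integral zero and $|\psi_j|\le1$. Define

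$$\phi_\theta=\phi_\ell+\xi\sum_j\theta_j\psi_j,\qquad\theta\in\{\pm1\}^J.$$

The perturbation has $C^s$ norm at most $\zeta/4$. So these are instances with $\frac14\le\phi_\theta\le1$. Decompose

$$\phi_\theta=\big(\tfrac12-\xi\big)+\xi\Big(1+\sum_j\theta_j\psi_j\Big)+A\mu(\cdot/h).$$

The loss of the first term is minimized at $\eta^\circ$. The second term is nonnegative and exerts no force at $\eta^\circ$, so Proposition 6 applies to it. Proposition 7 applies to the third. If $Z(\eta)$ counts the agents in the annuli, then

$$G_{\phi_\theta}(\eta)\ge h^4(cA-C\xi)\sum t_i^2\ge ch^{4+s}Z(\eta).\tag{12}$$

Guess each $\theta_j$ by the sign that best fits $\hat\phi$ in $L^1$ on disc $j$. A wrong guess forces an error of at least $c\xi r^2$ on that disc. If $I\le J/10$, then (7) gives expected error at least $c\xi>\alpha$, a contradiction. Hence $I>J/10$.

As before, let $\bar Z=\mathbb E\sum_{t\ge1}Z(\eta^t)$. Since $I\le\xi^2(N+\bar Z)/(2\sigma^2)$, we obtain

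$$N+\bar Z\ge\frac{c\sigma^2}{\xi^2r^2}\ge cNn_\alpha .$$

The assumption on $\alpha$ makes $n_\alpha$ large, so $\bar Z\ge cNn_\alpha$. By (12), $R_T\ge ch^{2+s}n_\alpha$.

For an uncoordinated policy, the same information bound shows that the expected total number of learners is at least $cNn_\alpha$. It remains to show that each learner costs at least $ch^4$ in expectation.

In a regular configuration, each learner has another agent within $2Kh$. With probability at least $1/36$, that agent is displaced by at most $Kh/2$. Given this event, the learner lands within $\rho h$ of it with probability at least $(\rho/M)^2$. Projection onto $D$ preserves this closeness.

Join two agents if they end within $\rho h$ of each other. This graph has bounded degree, because agents move at most $Mh$ from separated positions. With $k$ learners, its largest matching therefore has expected size at least $ck$. Apply Proposition 1(i) to one agent from each matched pair. The expected gap is at least $ckh^4$. Summing over rounds gives $R_T\ge cNn_\alpha h^4=c\,n_\alpha/N$. ∎

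Since $\bar Z\le NT$, the proof also shows that no policy is $\alpha$-accurate unless $T\ge cn_\alpha$. The condition on the horizon is thus necessary up to a constant. Whenever the estimation term dominates, for example when $T\asymp n_\alpha$, uncoordinated exploration is worse by a factor of order at least $N^{s/2}$. For $s=2$, this factor is the size of the team.

## V. Conclusion

We determined the minimax regret of online coverage with a low-fidelity map, jointly in the horizon, team size, noise level and map accuracy, with no logarithmic loss. We also determined the regret needed for an accurate estimate of the field. A better map delays the need to explore, and collective motion makes exploration cheap once it is needed.

The lower bounds are worst-case statements about the global benchmark. They do not exclude faster rates under a Bayesian prior or for the centroidal regret of [4]. The hard instances for Theorem 9 include fields of small amplitude and large constant contrast, and the sharp regret for fields bounded below by a fixed constant remains open. Smoothness above two and teams with unequal sensors are also open.

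## References

[1] J. Cortés, S. Martínez, T. Karataş, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, 2004.

[2] M. Schwager, D. Rus, and J.-J. Slotine, "Decentralized, adaptive coverage control for networked robots," *Int. J. Robotics Research*, vol. 28, 2009.

[3] M. Todescato, A. Carron, R. Carli, G. Pillonetto, and L. Schenato, "Multi-robots Gaussian estimation and coverage control: From client-server to peer-to-peer architectures," *Automatica*, vol. 80, 2017.

[4] A. McDonald, L. Wei, and V. Srivastava, "Online estimation and coverage control with heterogeneous sensing information," arXiv:2106.14984, 2021.

[5] A. Benevento, M. Santos, G. Notarstefano, K. Paynabar, M. Bloch, and M. Egerstedt, "Multi-robot coordination for estimation and coverage of unknown spatial fields," *ICRA*, 2020.

[6] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis," *ICRA*, 2021.

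[7] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot multitask Gaussian process estimation and coverage," arXiv:2603.11264, 2026.

[8] M. Prajapat, M. Turchetta, M. N. Zeilinger, and A. Krause, "Near-optimal multi-agent learning for safe coverage control," *NeurIPS*, 2022.

[9] R. Zhang, H. Ma, and N. Li, "Multi-agent coverage control with transient behavior consideration," arXiv:2404.05995, 2024.

[10] N. D. Mermin, "Crystalline order in two dimensions," *Physical Review*, vol. 176, 1968.

[11] J. Fröhlich and C. Pfister, "On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems," *Comm. Math. Phys.*, vol. 81, 1981.

[12] J. Ziv, "On universal quantization," *IEEE Trans. Information Theory*, vol. 31, 1985.

[13] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Information Theory*, vol. 44, 1998.

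[14] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, 2001.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[16] T. T. Cai and H. Pu, "Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure," arXiv:2401.12272, 2024.

[17] T. T. Cai, D. Kim, and H. Pu, "Transfer learning for functional mean estimation: Phase transition and adaptive algorithms," arXiv:2401.12331, 2024.

[18] P. M. Gruber, "Optimum quantization and its applications," *Advances in Mathematics*, vol. 186, 2004.

[19] M. C. Kennedy and A. O'Hagan, "Predicting the output from a complex computer code when fast approximations are available," *Biometrika*, vol. 87, 2000.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
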